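# The Price of the Rotation Angle in Local Smoothing of Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how much of the accuracy of ideal local bandwidths can be recovered from a noisy image. The setting is bivariate Gasser-Müller regression with a nonnegative kernel, $n$ equidistant pixels and Gaussian noise. The image is bounded, and every interior pixel is assumed to have a bandwidth matrix for which a cancellation-free bound on the mean squared error is at most $n^{-s}$, where $0<s<1$. The bound is the variance term plus the mean square deviation of the image from an affine function over the window.

With two bandwidth parameters the minimax risk is $n^{-s}$ up to logarithms. With three parameters, if the bandwidths have no upper limit and the image is continued by zero, it is $n^{-\varphi(s)+o(1)}$ with $\varphi(s)=\max\{0,\,s-\frac14,\,\frac{3s-1}{2}\}$. The ideal rate $n^{-2/3}$ thus becomes $n^{-1/2}$, and the ideal rate $n^{-1/4}$ permits no polynomial rate at all. For bounded bandwidths a polynomial loss is also proved, but its exact exponent is left open. The lower bounds come from an explicit set of Nikodym type.

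**Key words:** 2-d kernel regression, local bandwidth matrices, minimax lower bounds, Nikodym sets, point-line incidences

## 1 Introduction

This paper studies the limits of data-adaptive local smoothing of images. In Friederichs (2002) an image is averaged at each point over an ellipse. The ellipse is described by two parameters, the lengths of its axes, or by three, the third being a rotation angle. It is shown there that, where the Hessian is definite, the third parameter never increases the optimal asymptotic error. For a fixed, four times continuously differentiable image, plug-in estimators of the axes converge at the same rate in both cases. The question here is how far this extends. If good ellipses exist at every pixel, for whatever reason, can an estimator that does not know them be nearly as accurate?

Several notions of an ideal local bandwidth can be imitated at logarithmic cost. For one dimension see Lepski et al. (1997) and Goldenshluger and Nemirovski (1997). Multivariate selection rules were given by Kerkyacharian et al. (2001) and Goldenshluger and Lepski (2008); their bias terms require the same kernel to work also at neighbouring points. Oracle windows for images with smooth edges were analysed by Arias-Castro et al. (2012) and, with local orientation, by Maleki et al. (2013). The price of one unknown global orientation was studied by Lepski and Rebelles (2020) and Serdyukova (2026). On the negative side, Devroye and Lugosi (2000) proved that the best variable bandwidth for a univariate density cannot be imitated within a constant factor. None of these results gives the cost of an orientation that may change freely from pixel to pixel.

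Here an ellipse counts as good if it is large and the image is nearly affine on it in mean square. Good ellipses parallel to the axes can then be imitated at logarithmic cost. For rotated ellipses the cost is a power of $n$. This power is determined exactly when the bandwidths have no upper limit, and it is bounded from below when they do.

The exponents come from incidence geometry. Consider points in the unit square, each on a line that keeps distance $\delta$ from all the other points. Cohen et al. (2025) showed that there are at most $\delta^{-3/2-o(1)}$ such points, which yields the upper bound below. After work of Logunov and Zakharov (2025) and Hunter et al. (2026), Pohoata (2026) showed that $\delta^{-3/2+o(1)}$ points are possible. Discs of radius $\delta$ around these points have total area only about $\delta^{1/2}$. The lower bounds below need a set of area $\delta^{o(1)}$, together with a suitable line through every point of the plane. Such a set, a quantitative relative of that of Nikodym (1927), is constructed here.

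Section 2 contains the model and the main theorem. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

## 2 Ideal Local Bandwidths in Bivariate Kernel Regression

### 2.1 Definitions and Assumptions

Let $n=N^2$. The plane is divided into square pixels $A_k$, $k\in\mathbb Z^2$, of side $1/N$ with centres $z_k=(k-(\frac12,\frac12))/N$. The data are
$$Z_k=r(z_k)+\epsilon_k,\qquad z_k\in[0,1]^2,$$
with independent $N(0,\sigma^2)$ errors and a fixed, known $\sigma>0$. Outside the unit square $r$ is set to zero. Errors are measured on the set $\Omega$ of design points in $[\frac14,\frac34]^2$, by
$$\|f\|^2=\frac1n\sum_{z\in\Omega}f(z)^2 .$$

The kernel $K$ is continuous, nonnegative and even, with integral one and $K(0)>0$. It vanishes outside the unit disc $T$. Put $M=\int K^2$. A bandwidth matrix $B$ is symmetric and positive definite, with eigenvalues $b_1\ge b_2$. Its window at $z$ is $z+BT$, and every ellipse centred at $z$ is of this form. The Gasser-Müller estimator, as in Friederichs (2002, Definition 2.2), is
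$$\hat r(z;B)=\sum_{z_k\in[0,1]^2}W_k(z;B)Z_k,\qquad W_k(z;B)=\frac1{\det B}\int_{A_k}K\big(B^{-1}(z-w)\big)\,dw .$$

The following sets of bandwidth matrices are used.

- $P$ consists of all $B$ with $b_2\ge 1/(2N)$ (three parameters).
- $D$ consists of the diagonal matrices in $P$ (two parameters).
- $P_0$ and $D_0$ are the subsets with $b_1\le\frac14$. Their windows at points of $\Omega$ stay inside the unit square.

The letters $c,C$ denote positive constants that depend only on $K$, on $\sigma$ and, where it occurs, on $\varepsilon$.

**Definition 2.1** *For $z\in\Omega$ let*
$$Q_r(z;B)=\min_{g\in\mathbb R^2}\sum_{k\in\mathbb Z^2}W_k(z;B)\big(r(z_k)-r(z)-g\cdot(z_k-z)\big)^2,$$
$$U_r(z;B)=Q_r(z;B)+\frac{M\sigma^2}{n\det B}.$$

The weights are nonnegative, sum to one and are symmetric about $z$. By Jensen's inequality the squared bias is therefore at most $Q_r$. By the Cauchy-Schwarz inequality, $\sum_k W_k^2\le M/(n\det B)$. Hence
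$$\mathbb E\big(\hat r(z;B)-r(z)\big)^2\le U_r(z;B).\tag{1}$$

**Definition 2.2** *For a set $\mathcal B$ of bandwidth matrices, $\mathcal F(\mathcal B,\rho)$ is the class of images with $|r|\le1$ such that every $z\in\Omega$ has some $B\in\mathcal B$ with $U_r(z;B)\le\rho$. Its minimax risk is*
$$\mathcal R(\mathcal B,\rho)=\inf_{\tilde r}\ \sup_{r\in\mathcal F(\mathcal B,\rho)}\mathbb E\|\tilde r-r\|^2,$$
*where the infimum is over all estimators.*

By (1), ideal local bandwidths give a mean squared error of at most $\rho$ at every point of $\Omega$, for every image in the class. Images with $|r|\le 1$ and second derivatives bounded by one lie in $\mathcal F(D_0,Cn^{-2/3})$ for large $n$, as the choice $B=n^{-1/6}I$ shows.

### 2.2 Minimax Rates

**Theorem 2.3** *Under the assumptions of Section 2.1, let $0<s<1$ and $\rho=n^{-s+o(1)}$. Then the following holds as $n\to\infty$.*

*a) For two bandwidth parameters,*
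$$c\rho\le\mathcal R(D_0,\rho)\le\mathcal R(D,\rho)\le C\rho\log^3n .$$

*b) For three bandwidth parameters,*
$$\mathcal R(P,\rho)=n^{-\varphi(s)+o(1)},\qquad \varphi(s)=\max\Big\{0,\ s-\frac14,\ \frac{3s-1}2\Big\}.$$

*c) For three parameters and bounded bandwidths,*
$$\mathcal R(P_0,\rho)\ge n^{-\varphi_0(s)-o(1)},\qquad \varphi_0(s)=\max\Big\{0,\ s-\frac18,\ \frac{6s-1}5\Big\}.$$

*One estimator, which does not depend on $\rho$, attains the upper bounds in a) and b).*

### 2.3 Two versus Three Parameters

For all $0<s<1$ one has $\varphi(s)\le\varphi_0(s)<s$. Up to factors $n^{o(1)}$, the theorem gives the following values.

| ideal error $\rho$ | $\mathcal R(D,\rho)$ | $\mathcal R(P,\rho)$ | $\mathcal R(P_0,\rho)$ |
|---|---|---|---|
| $n^{-2/3}$ | $n^{-2/3}$ | $n^{-1/2}$ | between $n^{-3/5}$ and $n^{-1/2}$ |
| $n^{-1/4}$ | $n^{-1/4}$ | $1$ | between $n^{-1/8}$ and $1$ |
| $n^{-1/8}$ | $n^{-1/8}$ | $1$ | $1$ |

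The lower bounds hold for every estimator, and so for every plug-in rule, whatever its pilot bandwidths or number of iterations. They do not conflict with Friederichs (2002), where the image is fixed and smooth. They show that, once rotation is allowed, smoothness cannot be replaced by the existence of good windows. Rotation does no harm, since the same estimator serves in a) and b), but a polynomial part of its ideal gain cannot be realized.

**Remark 2.4** The exact mean squared error cannot take the place of $U_r$ in a), because biases can cancel (compare Terrell and Scott (1992) and Sain and Scott (2002)). Add to $(x^2-y^2)/2$ arbitrary values $0$ or $\tau$ at the points of $\Omega$. For $B=\operatorname{diag}(d_1,d_2)\in D_0$ the bias is
$$\tfrac12(\mu_1d_1^2-\mu_2d_2^2)+O(\tau+1/N),$$
where $\mu_1,\mu_2>0$ are the second moments of $K$. For small fixed $\tau$ it changes sign along a fixed segment of such matrices. The ideal mean squared error is then $O(1/n)$ at each point of $\Omega$, although no estimator is uniformly consistent (Lemma 4.4). Definition 2.1 removes this effect, which has nothing to do with rotation.

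## 3 Data-Adaptive Selection of Windows

### 3.1 The Estimator

The estimator fits piecewise affine functions by penalized least squares, in the spirit of Donoho (1997) and Birgé and Massart (2001). No claim is made about its computing time.

**Step 1** Consider every list $\mathbf E=(E_1,\dots,E_J)$, $1\le J\le n$, of possibly empty subsets of $\Omega$ cut out by ellipses. Let $V_{\mathbf E}$ be the space of functions on $\Omega$ that are affine on each set $E_j\setminus(E_1\cup\dots\cup E_{j-1})$ and zero elsewhere. Compute the least squares fit in $V_{\mathbf E}$.

**Step 2** Select the list that minimizes the residual sum of squares plus
$$2\sigma^2\Big(\sqrt{3J}+\sqrt{14J\log(n+1)}\Big)^2 .$$

**Step 3** Truncate the selected fit to $[-1,1]$ and call the result $\tilde r$.

The following result is used (Massart (2007, Theorem 4.2)). Let linear models of dimensions $d_m$ have weights $x_m>0$ with $\sum_m e^{-x_m}\le1$, and let $\operatorname{pen}(m)\ge2\sigma^2(\sqrt{d_m}+\sqrt{2x_m})^2$. Then the expected squared Euclidean error of the penalized least squares estimator is at most an absolute constant times
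$$\inf_m\big\{\operatorname{dist}^2(r,\text{model }m)+\operatorname{pen}(m)\big\}+\sigma^2 .$$

Here $\dim V_{\mathbf E}\le3J$. Ellipses have Vapnik-Chervonenkis dimension at most $6$, so they cut out at most $(n+1)^6$ subsets of $\Omega$. The weights $7J\log(n+1)$ are therefore admissible, and for $|r|\le1$,
$$\mathbb E\|\tilde r-r\|^2\le C\min_{\mathbf E}\Big\{\min_{f\in V_{\mathbf E}}\|f-r\|^2+\frac{J\log n}n\Big\}.\tag{2}$$

The next lemma turns (2) into a covering problem.

**Lemma 3.1** *There are constants $\beta>0$ and $0<\gamma\le\frac12$, depending only on $K$, with the following properties. Let $N\ge2$, $z\in\Omega$, $B\in P$ and $U_r(z;B)\le\rho$.*

*a) If $b_1>\beta$, then $r(z)^2\le2\rho$.*

*b) There is an affine function $l$ with*
$$1+\sum_{z_k\in z+\gamma BT}\big(r(z_k)-l(z_k)\big)^2\le Cn\rho\det B .$$

**Proof:** a) Put $\beta=16\|K\|_\infty$. Pixels with $|z_k-z|\le\frac32$ lie in the disc of radius $2$ about $z$. This disc meets the window in area at most $8b_2$, so these pixels have total weight at most $8\|K\|_\infty/b_1\le\frac12$. On the other pixels $r$ vanishes, and they are placed symmetrically about $z$. Their contribution to $Q_r$ is at least $r(z)^2/2$ for every $g$, since the cross term cancels.

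b) Choose $\gamma$ with $K\ge K(0)/2$ on $2\gamma T$. If $z_k\in z+\gamma BT$, the disc of radius $\gamma/(2N)$ about $z_k$ lies in $A_k$ and in $z+2\gamma BT$. Hence $W_k\ge c/(n\det B)$, and $Q_r\le\rho$ bounds the sum. The term $1$ is bounded because $M\sigma^2/(n\det B)\le\rho$. ■

Let $r\in\mathcal F(\mathcal B,\rho)$ with $\mathcal B\subset P$ and $n\rho\ge1$. For each $z\in\Omega$ fix $B_z\in\mathcal B$ with $U_r(z;B_z)\le\rho$, and put $E_z=z+\gamma B_zT$. Let $\Omega'$ be the set of those $z$ for which $B_z$ has $b_1\le\beta$.

Suppose that some of the ellipses $E_z$, $z\in\Omega'$, cover $\Omega'$, and let $\Sigma$ be the sum of their values $\det B_z$. Use them as the list in (2), with the affine functions of Lemma 3.1 b). The length of the list and the squared error summed over the covered points are both at most $Cn\rho\Sigma$. Uncovered points satisfy $r(z)^2\le2\rho$. (If $\Omega'$ is empty, use the list consisting of the empty set.) Thus
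$$\mathbb E\|\tilde r-r\|^2\le C\rho\,(1+\Sigma)\log n .\tag{3}$$

To find a cover, $\Omega'$ is split into $O(\log^2n)$ classes according to the powers of two $u\ge v$ with
$$u\le\gamma b_1<2u,\qquad v\le\gamma b_2<2v .$$
Within a class, $u\le\beta$ and $\det B_z\le Cuv$.

### 3.2 Two Bandwidth Parameters

Split each class once more, according to whether the major axis is horizontal or vertical. Tile the plane by rectangles with sides $u/2$ and $v/2$ and the same orientation. At most $C/(uv)$ tiles meet $\Omega$. If a point $z$ of the class lies in a tile, then $E_z$ contains that tile, so one ellipse per tile suffices. Each class contributes at most $C$ to $\Sigma$. Hence $\Sigma\le C\log^2n$, and (3) gives the upper bound in Theorem 2.3 a).

### 3.3 Three Bandwidth Parameters

Now the following theorem is needed.

**Theorem 3.2** (Cohen et al. (2025, Theorem 1.1)) *For every $\varepsilon>0$ there is a constant $C_\varepsilon\ge1$ with the following property. Let $0<\delta\le1$, and take at least $C_\varepsilon\delta^{-3/2-\varepsilon}$ points in the unit square with a line through each. Then some point lies within distance $\delta$ of the line of another point.*

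Fix a class and tile the plane by squares of side $u/2$. At most $C/u^2$ of them meet $\Omega$. Let $L_z$ be the strip of points within distance $v/2$ of the line through the major axis of $E_z$. A point of $L_z$ in the same square as $z$ belongs to $E_z$, because
$$\frac{(u/\sqrt2)^2}{u^2}+\frac{(v/2)^2}{v^2}<1 .$$

Put $\delta=v/u$ and $m_0=C_\varepsilon\delta^{-3/2-\varepsilon}$. Take any $m$ points of the class in one square, and join $z$ and $z'$ if $z'\in L_z$ or $z\in L_{z'}$. After rescaling the square, Theorem 3.2 shows that every independent set of this graph has fewer than $m_0$ points. By Turán's theorem the average degree $\bar d$ satisfies $\bar d+1\ge m/m_0$. Therefore some strip $L_z$ contains at least $1+\bar d/2\ge m/(2m_0)$ of the points. (This is essentially Corollary 1.3 of Cohen et al. (2025).)

Select this $z$, remove the points in $L_z$ and repeat. After at most $2m_0\log n+1$ steps no point is left. The class thus contributes at most
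$$Cu^{-2}\cdot m_0\log n\cdot uv\le C(u/v)^{1/2+\varepsilon}\log n$$
to $\Sigma$. On $\Omega'$ one has both $b_1/b_2\le2\beta N$ and $b_1/b_2=b_1^2/\det B\le Cn\rho$. So (3) gives
$$\mathbb E\|\tilde r-r\|^2\le C\rho\,\min\{n^{1/2},n\rho\}^{1/2+\varepsilon}\log^4n .$$
The risk is also bounded by a constant, because of Step 3. As $\varepsilon$ is arbitrary, the upper bound in Theorem 2.3 b) follows.

## 4 Lower Bounds for Arbitrary Estimators

### 4.1 A Set of Nikodym Type

**Proposition 4.1** *Let $\varepsilon>0$ and let $\delta$ be sufficiently small. There are at least $\delta^{-3/2+\varepsilon}$ pairwise disjoint closed rectangles in $[\frac14,\frac34]^2$, with sides $\sqrt\delta$ and $\delta$, such that every point of the plane lies on a line whose closed $\delta$-neighbourhood meets at most one of them.*

The idea is as follows. The abscissa of a rectangle is written in a large base, and its slope consists of the same digits in another order. The digits are grouped into levels. At the first level where two rectangles differ, the product of a slope and a difference of abscissae contains a squared Euclidean distance, which cannot vanish.

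Digit vectors on a sphere go back to Behrend (1946). Squares are used to separate points from lines in Hunter et al. (2026), and a positive definite form in Pohoata (2026). Nested parabolic scales appear in Logunov and Zakharov (2025). The new feature is an interlacing of the levels that leaves almost no digit of the abscissa unused.

Fix an integer $q\ge4$ and put
$$I=\{(i,j):1\le i\le q^2,\ 0\le j\le q-2\},\qquad G=|I|=q^3-q^2,$$
$$\kappa=2q^3+q^2,\qquad t=\lfloor\delta^{-1/\kappa}\rfloor,\qquad H=\lfloor t/(100G)\rfloor .$$
Thus $\delta\le t^{-\kappa}$, and $t$ is large when $\delta$ is small. The *level* of $(i,j)$ is $2i+j$. Levels run from $2$ to $m^*=2q^2+q-2$, and $qm^*=\kappa-2q$.

An *array* is a family of integers $a=(a_{ij})$ with $|a_{ij}|\le H$ that vanishes outside $I$. The arrays $a_m$, $a_{<m}$ and $a_{\ge m}$ keep only the entries of level equal to $m$, below $m$ and at least $m$, respectively. Define
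$$\xi(a)=\sum_{i,j} a_{ij}\,t^{-iq-j},\qquad \theta(a)=\sum_{i,j} a_{ij}\,t^{-(i+j)q+j}.$$
Since $GH\le t/100$ and $(i+j)q-j\ge(2i+j)q/2$,
$$|\xi(a)|\le\frac{t^{1-q}}{100},\qquad|\theta(a_{\ge m})|\le\frac{t^{1-mq/2}}{100}.\tag{4}$$

For an array with nonnegative entries, the numbers
$$\sum_{2i+j=m}a_{ij}^2\qquad\text{and}\qquad\sum_{2i+j=m}a_{ij}a_{i,j+1}\qquad(2\le m\le m^*)\tag{5}$$
are integers in $[0,t^2)$. There are fewer than $3q^2$ levels. Hence there is a set $\mathcal A$ of arrays with nonnegative entries on which each of the numbers (5) is constant, with
$$|\mathcal A|\ge(H+1)^G\,t^{-12q^2}.\tag{6}$$

For $a\in\mathcal A$, a level $m$ and a point $z=(x,y)$, let $\Lambda^a_m(z)\in[-t^2/2,t^2/2)$ be defined by
$$\Lambda_m^a(z)\equiv t^{mq}\big(y-\theta(a_{<m})\,x\big)\pmod{t^2}.$$
The proof of the proposition rests on the way these quantities change along lines.

**Lemma 4.2** *Let $a,a'\in\mathcal A$ with $a_{<m}=a'_{<m}$, and let $d$ be the Euclidean norm of $a'_m-a_m$. Let $u$ be an array with $u_{<m}=a_{<m}$ and $u_m=\eta a_m$, where $\eta=\pm1$. Let $z=(x,y)$ and $z'=(x',y')$ satisfy*
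$$|x-\xi(a)|\le2\sqrt\delta,\qquad|x'-\xi(a')|\le2\sqrt\delta,$$
*and let $z'$ be within distance $\delta$ of the line through $z$ with slope $\theta(u)$. Then, for large $t$,*
$$\Lambda_m^{a'}(z')\equiv\Lambda_m^a(z)-\eta\,\frac{d^2}2+\omega\pmod{t^2},\qquad|\omega|\le\frac{d+1}{50}.\tag{7}$$

**Proof:** Put $h=a'-a$, which is an array with $h_{<m}=0$. One has $|y'-y-\theta(u)(x'-x)|\le2\delta$ and $|x'-x-\xi(h)|\le4\sqrt\delta$. By (4) and $mq\le\kappa-2q$,
$$\Lambda_m^{a'}(z')-\Lambda_m^a(z)\equiv t^{mq}\,\theta(u_{\ge m})\,\xi(h)+\omega_1,\qquad|\omega_1|\le2t^{-2q}+\frac{t^{1-q}}{25}.$$

Expand the product. It has at most $G^2$ terms
$$u_{i'j'}\,h_{ij}\,t^{e-fq},\qquad e=j'-j,\quad f=i+i'+j'-m,$$
in which both indices have level at least $m$. Here $|e|\le q-2$ and
$$2f-e=(2i+j-m)+(2i'+j'-m)\ge0.\tag{8}$$

Terms with $f<0$ are integer multiples of $t^2$. Terms with $f>0$, and terms with $f=0$ and $e\le-2$, have absolute value at most $H^2t^{-2}$. Together they contribute at most $10^{-4}$.

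By (8), only the cases $f=0$, $e\in\{0,-1\}$ remain. If $e=0$, the two indices coincide and have level $m$. If $e=-1$, one has level $m$ and the other level $m+1$. The remaining terms therefore add up to
$$\eta\sum a_{ij}h_{ij}+\frac\eta t\sum a_{ij}h_{i,j+1}+\frac1t\sum u_{i+1,j-1}h_{ij},\tag{9}$$
where each sum is over $2i+j=m$. Since the numbers (5) agree for $a$ and $a'$,
$$\sum a_{ij}h_{ij}=-\frac{d^2}2,\qquad\sum a_{ij}h_{i,j+1}=-\sum h_{ij}\,a'_{i,j+1}.$$
By the Cauchy-Schwarz inequality, each of the last two terms of (9) is thus at most $d\sqrt G\,H/t\le d/100$ in absolute value. This proves (7). ■

**Proof of Proposition 4.1:** First the rectangles are defined and counted. Then the lines are chosen.

For $a\in\mathcal A$ let $Y_a$ be the set of $y\in[0,\frac18]$ with
$$|\Lambda_m^a(\xi(a),y)|\le\tfrac1{20}\quad(2\le m<m^*),\qquad\Lambda^a_{m^*}(\xi(a),y)=0 .$$
For $y\in Y_a$ let $R(a,y)$ be the $\sqrt\delta\times\delta$ rectangle with centre $(\xi(a),y)$ whose long side has slope $\theta(a)$.

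The condition at a level $m<m^*$ describes intervals of length $t^{-mq}/10$, repeated with period $t^{2-mq}$. Each of them contains at least $t^{q-2}/20$ intervals of the next level (points, if that level is $m^*$). The interval $[0,\frac18]$ contains at least as many intervals of level $2$. Hence $|Y_a|\ge(t^{q-2}/20)^{2q^2}$. With (6), the number of pairs $(a,y)$ is at least a constant depending on $q$ times
$$t^{3q^3-17q^2}.$$
Since $(3q^3-17q^2)/\kappa\to\frac32$ as $q\to\infty$, this is at least $\delta^{-3/2+\varepsilon}$ if $q$ is large and $\delta$ is small.

Apply Lemma 4.2 with $a'=u=a$, with $z$ the centre of $R(a,y)$, and with $z'$ any point of that rectangle. It gives
$$|\Lambda_m^a(z')|\le\tfrac1{10}\qquad\text{for all }z'\in R(a,y)\text{ and all levels }m.\tag{10}$$

Now let $z=(x,y)$ be any point of the plane. If $|x-\xi(a)|>2\sqrt\delta$ for all $a\in\mathcal A$, the $\delta$-neighbourhood of the vertical line through $z$ meets no rectangle. Otherwise fix $a\in\mathcal A$ with $|x-\xi(a)|\le2\sqrt\delta$. Let $\mu$ be the first level with $|\Lambda^a_\mu(z)|>\frac15$, and let $\mu=\infty$ if there is none. Put
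$$u=\begin{cases}a&\text{if }\mu=\infty,\\ a_{<\mu}+\eta a_\mu\ \text{ with }\eta=-\operatorname{sgn}\Lambda_\mu^a(z)&\text{if }\mu<\infty,\end{cases}$$
and take the line through $z$ with slope $\theta(u)$.

Suppose that a point $z'\in R(a',y')$ lies within distance $\delta$ of this line. Let $\nu$ be the first level at which $a'$ differs from $a$, with $\nu=\infty$ if $a'=a$. Note that in Lemma 4.2 always $d=0$ or $1\le d\le t/100$.

- If $\nu<\mu$, apply (7) at level $\nu$, with sign $+1$ and $d\ge1$. Then $\Lambda_\nu^a(z)-\Lambda_\nu^{a'}(z')$ is congruent modulo $t^2$ to $d^2/2-\omega\in[0.46,\,t^2/4]$. But its absolute value is at most $0.3$, by (10) and the choice of $\mu$. This is impossible.

- If $\mu\le\nu$ and $\mu<\infty$, apply (7) at level $\mu$. Then $-\eta\Lambda_\mu^{a'}(z')$ is congruent to $|\Lambda_\mu^a(z)|+d^2/2-\eta\omega\in[0.18,\,3t^2/4]$. This contradicts (10).

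So $\mu=\nu=\infty$. Then $a'=a$, the line is parallel to $R(a,y')$, and its vertical distance from the centre $(\xi(a),y')$ is at most $3\delta$. Distinct elements of $Y_a$ differ by at least $t^{2-m^*q}>6\delta$. Hence at most one pair $(a',y')$ can occur.

In particular no point belongs to two rectangles. By (4), a translation by $(\frac12,\frac12)$ moves all of them into $[\frac14,\frac34]^2$. ■

**Remark 4.3** The rectangles have total area at least $\delta^\varepsilon$. Their length $\sqrt\delta$ cannot be reduced by a power of $\delta$ without a polynomial loss of area. Indeed, Theorem 3.2 applied to the centres allows at most $\delta^{-3/2-o(1)}$ rectangles of any length.

### 4.2 Bandwidths without an Upper Limit

Two lemmas prepare the lower bounds. The first is the usual hypercube argument.

**Lemma 4.4** *Let $S\subset\Omega$ and $0<\tau\le1$. Suppose that a class contains, for some fixed $r_0$, all images $r_0+\tau1_{S'}$ with $S'\subset S$. Then its minimax risk is at least $c\tau^2|S|/n$.*

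**Proof:** Choose $S'$ uniformly at random. Only $Z_k$ carries information on whether $z_k\in S'$. Every test of this errs with probability at least $\Phi(-1/(2\sigma))$, where $\Phi$ is the standard normal distribution function. So the Bayes risk at each point of $S$ is at least $\frac{\tau^2}4\Phi(-1/(2\sigma))$. ■

The lower bound in Theorem 2.3 a) follows at once. Take $r_0=0$, $S=\Omega$ and $\tau^2=\rho/2$. With $B=\frac14I$, all these images have $U_r\le\tau^2+16M\sigma^2/n\le\rho$ for large $n$.

From now on $R_1,R_2,\dots$ are the rectangles of Proposition 4.1, and $\Gamma$ is their union.

**Lemma 4.5** *Let $\psi$ be an affine bijection of the plane such that $\psi^{-1}$ maps pixels to sets of diameter at most $\delta/4$.*

*a) The set $\psi(\Gamma)$ contains at least $\frac n4\operatorname{area}(\psi(\Gamma))$ pixel centres.*

*b) Every $z\in\Omega$ is the centre of a window $\psi(E)$, where $E$ is an ellipse with semi-axes $\frac1{32}$ and $\frac\delta2$, in which the pixels with centres in $\psi(\Gamma)$ have total weight at most $C\sqrt\delta$. This window has $b_2\ge1/(2N)$.*

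**Proof:** a) Let $R_j'$ be the rectangle $R_j$ shrunk by the factor $\frac12$ about its centre. Every pixel that meets $\psi(R_j')$ has its centre in $\psi(R_j)$. Comparing areas gives the claim.

b) Centre $E$ at $\psi^{-1}(z)$, with its major axis on the line given by Proposition 4.1. If $A_k$ meets $\psi(E)$, then $\psi^{-1}(z_k)$ is within distance $\delta$ of this line. Those of these points that lie in $\Gamma$ therefore lie in a single rectangle. The corresponding sets $\psi^{-1}(A_k)$ lie in a disc of radius $\sqrt\delta$, which meets $E$ in area at most $2\delta^{3/2}$. Affine maps preserve ratios of areas, so the total weight is at most
$$\pi\|K\|_\infty\,\frac{2\delta^{3/2}}{\operatorname{area}(E)}=128\,\|K\|_\infty\sqrt\delta .$$
Finally, $E$ contains the concentric disc of radius $\delta/2$. Hence $\psi(E)$ contains the pixel of $z$, and $b_2\ge1/(2N)$. ■

**Proof of the lower bound in Theorem 2.3 b):** With a large constant $C_0$ and a small constant $c_0$, put
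$$\delta=C_0\max\{n^{-1/2},(n\rho)^{-1}\},\qquad\tau^2=\min\{1,\ c_0\rho/\sqrt\delta\}.$$
Then $\delta\to0$, and Lemma 4.5 applies to the identity map. Let $S=\Omega\cap\Gamma$, so that $|S|\ge n\delta^\varepsilon/4$. Consider all images that take the value $0$ or $\tau$ at each point of $S$, and the value $\tau$ at all other design points of the unit square. Let $z\in\Omega$.

- If $r(z)=\tau$, use the window of Lemma 4.5 b) and $g=0$. This gives
$$U_r(z;B)\le C\tau^2\sqrt\delta+\frac{64M\sigma^2}{n\delta}\le\rho .$$
- If $r(z)=0$, use $B=bI$ and $g=0$. As $r$ vanishes outside the unit square, $U_r(z;B)\le C/b^2\le\rho$ for large $b$.

So all these images lie in $\mathcal F(P,\rho)$, and Lemma 4.4 gives
$$\mathcal R(P,\rho)\ge c\tau^2\delta^\varepsilon\ge c\,n^{-\varepsilon}\min\{1,\ \rho n^{1/4},\ \rho(n\rho)^{1/2}\}.$$
As $\varepsilon$ is arbitrary, this is the claim. ■

### 4.3 Bounded Bandwidths

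The last proof used very large windows at the pixels with value $0$. If these are forbidden, both values need good windows inside the image. This is achieved by placing a copy of $\Gamma$ inside each of its own rectangles. The area is squared in this step, so it is essential that $\Gamma$ has area $\delta^{o(1)}$.

**Proof of Theorem 2.3 c):** With a large constant $C_0$ and a small constant $c_0$, put
$$\delta=C_0\max\{n^{-1/4},(n\rho)^{-2/5}\},\qquad\tau^2=\min\{1,\ c_0\rho/\sqrt\delta\}.\tag{11}$$
Let $\psi_j$ be an affine map of $[0,1]^2$ onto $R_j$. Its linear part has singular values $\sqrt\delta$ and $\delta$. Thus $\psi_j^{-1}$ maps pixels to sets of diameter at most $\sqrt2/(N\delta)\le\delta/4$. Lemma 4.5 applies to every $\psi_j$ and to the identity.

Let $S$ be the set of design points in $\bigcup_j\psi_j(\Gamma)$. Then $S\subset\Omega$ and $|S|\ge n\delta^{2\varepsilon}/4$. Fix a Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ on $[\frac18,\frac78]^2$ and vanishes outside $[\frac1{16},\frac{15}{16}]^2$. Consider all images with
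$$r(z_k)=\begin{cases}0\text{ or }\tau,&z_k\in S,\\ \tau\,\chi(\psi_j^{-1}(z_k)),&z_k\in R_j\setminus S,\\ 0,&z_k\notin\Gamma .\end{cases}$$

Let $z\in\Omega$. If $r(z)\ne0$, write $z=\psi_j(w)$ with $w\in[\frac1{16},\frac{15}{16}]^2$. There are three cases, and $g=0$ is used in each.

- Let $r(z)=0$. Take the window of Lemma 4.5 b) for the identity. Since $r$ vanishes outside $\Gamma$, one has $Q_r\le C\tau^2\sqrt\delta$. Here $\det B=\delta/64$.

- Let $r(z)\neq0$ and $w\in[\frac3{16},\frac{13}{16}]^2$, so that $r(z)=\tau$. Take the window of Lemma 4.5 b) for $\psi_j$. Every pixel of positive weight has $\psi_j^{-1}(z_k)\in[\frac18,\frac78]^2$, and so has the value $\tau$ unless $z_k\in\psi_j(\Gamma)$. Hence $Q_r\le C\tau^2\sqrt\delta$. Here $\det B=\delta^{5/2}/64$.

- Let $r(z)\neq0$ and $w\notin[\frac3{16},\frac{13}{16}]^2$. Take the image under $\psi_j$ of the disc of radius $\sqrt\delta$ about $w$. For every pixel of positive weight, $\psi_j^{-1}(z_k)$ is within $2\sqrt\delta$ of $w$. It therefore lies in the unit square and outside $[\frac14,\frac34]^2$, so $z_k\in R_j\setminus S$. The Lipschitz property of $\chi$ gives $Q_r\le C\tau^2\delta$. Here $\det B=\delta^{5/2}$.

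All these windows satisfy $1/(2N)\le b_2\le b_1\le\frac1{32}$. In each case, by (11),
$$U_r(z;B)\le C\tau^2\sqrt\delta+\frac{C}{n\delta^{5/2}}\le\rho .$$
So the images lie in $\mathcal F(P_0,\rho)$, and Lemma 4.4 gives
$$\mathcal R(P_0,\rho)\ge c\tau^2\delta^{2\varepsilon}\ge c\,n^{-\varepsilon}\min\{1,\ \rho n^{1/8},\ \rho(n\rho)^{1/5}\}.$$
This completes the proof of Theorem 2.3. ■

### 4.4 Generalizations and Limitations

**Higher moments.** The notion of a good window becomes stricter if the mean square in $Q_r$ is replaced by the square of the weighted $L^p$-norm, $2<p<\infty$. The three cases of Section 4.3 then give the bound $C\tau^2\delta^{1/p}$. With $\delta$ as in (11) and $\tau^2=\min\{1,c_0\rho\delta^{-1/p}\}$, the same proof yields the lower bound
$$n^{-o(1)}\min\{1,\ \rho n^{1/(4p)},\ \rho(n\rho)^{2/(5p)}\}$$
for $P_0$. The upper bound for two parameters remains valid, since the class only shrinks. So the rotation angle has a polynomial price for every finite $p\ge2$. The examples say nothing about windows on which the image is close to an affine function uniformly.

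**The exponent for bounded bandwidths.** Since $P_0\subset P$, Theorem 2.3 gives
$$n^{-\varphi_0(s)-o(1)}\le\mathcal R(P_0,\rho)\le n^{-\varphi(s)+o(1)} .$$
The two exponents agree for $s\le\frac18$. For larger $s$ the exact exponent is not determined here.
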